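# Hybrid Reinforcement Learning Beats the Offline and Online Minimax Rates at Once under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning (RL) combines logged data with online interaction. Xie et al. (2021) proved that in tabular MDPs with bounded concentrability, the combination needs as many episodes in the worst case as the better of its two ingredients. Tan, Fan and Wei (2024) asked for one algorithm that improves on the best offline-only and online-only rates simultaneously, and for results beyond linear MDPs. We give such an algorithm for general value classes, under Bellman completeness and all-policy concentrability $C$, and we prove that it is optimal. With horizon $H$, at most $F$ functions per step, $N$ offline episodes and $T$ online episodes, the minimax error is

$$\sqrt{\frac{CH^3\log F}{T+\sqrt{NT}+N/\min\{C,H\}}}$$

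up to logarithms, once $N$ exceeds a burn-in that grows like $\sqrt T$. Without offline data it is $\sqrt{CH^4\log F/T}$, provided $C$, $H$ and $\log F$ are at least logarithmically large. Counting every episode, hybrid RL is therefore $H$ times more sample efficient than any online algorithm, and $\min\{C,H\}$ times more sample efficient than any offline algorithm.

## 1 Introduction

An RL agent can obtain experience in two ways. In online RL it chooses its own policies, but it must discover how to reach the informative states. In offline RL a behavior policy has already reached them, but the agent has no control over where the samples go. Hybrid RL provides both sources, and the basic theoretical question is how much this helps.

Xie et al. (2021) gave a negative answer for tabular MDPs with bounded single-policy concentrability: either a purely offline or a purely online method is minimax optimal. Later work found gains by dividing the state-action space, so that the offline data handle the part they cover and exploration handles the rest. This includes Li et al. (2023) for tabular MDPs, Wagenmaker and Pacchiano (2023) and Tan et al. (2024) for linear MDPs, and Tan and Xu (2024) for general classes. Song et al. (2023) and Amortila et al. (2024) use offline data to avoid explicit exploration. Huang et al. (2025) give bounds in which the two sample sizes add, after the offline one is discounted by a coverage coefficient.

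Our starting point is Tan et al. (2024). One of their algorithms improves on the offline rate and another improves on the online rate. They leave open a single algorithm that does both, and an extension to other forms of function approximation. Their offline term also contains a factor $\min\{c_{\rm off},H\}$ that they were unable to remove. These issues lead to one question:

> *When either source of data could solve the whole problem, can the two together solve it with fewer episodes in total than the best algorithm for either one?*

### 1.1 Hybrid RL: two kinds of error

We show that they can. The gain comes from dividing Bellman errors by size.

**Large errors on rarely visited sets.** A behavior policy with good coverage exposes these at the fast rate $1/N$. An online agent that cannot find such a policy has to look for each set separately, which costs a factor of $H$.

**Small errors on frequently visited sets.** These are detected by averaging, at a cost proportional to the variance of the Bellman target. A behavior policy may see a set only through a noisy mixture of states that the agent cannot tell apart, which costs a factor of $\min\{C,H\}$. An online agent can concentrate its samples on that set.

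An agent with both sources pays neither factor.

### 1.2 Our contributions

- We propose *Calibrated Residuals for Optimistic Learning* (CAROL). Its regret is governed by the effective sample size
$$n_{\rm eff}:=T+\sqrt{NT}+N/\min\{C,H\}$$
(Theorem 1). It needs neither $C$ nor a model of the variance, and it has a guarantee for arbitrary behavior policies (Theorem 2).
- We prove a matching lower bound for every ratio of $N$ to $T$ (Theorem 3). Thus the geometric mean $\sqrt{NT}$ is the correct rate in the intermediate regime. The analogue of the factor $\min\{c_{\rm off},H\}$ in Tan et al. (2024) cannot be removed for general classes.
- We prove that on the same class of problems, an agent with no offline data, or with too little, loses a factor of $H$ (Theorem 4).

| Data | Earlier upper bound | Minimax rate (Corollary 1) |
|---|---|---|
| Offline trajectories | $CH^4$ (Xie and Jiang, 2020) | $C\min\{C,H\}H^3$ |
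| Online | $CH^4$ (Xie et al., 2023) | $CH^4$ |
| Hybrid | $CH^4$ (Tan and Xu, 2024) | $CH^3$ |

*Table 1: Total episodes needed for error $\epsilon$, in units of $\log F/\epsilon^2$ and up to logarithms. Earlier bounds are translated to our setting.*

**Technical contributions.** Known $H^3$ bounds for general classes weight samples by estimated variances, and assume that the class can also fit second moments (Agarwal et al., 2023; Zhao et al., 2024). Under Bellman completeness alone, the variance function may be impossible to learn. We proceed as follows.

1. We replace variance estimates by *calibrated variance forecasts*, which need no assumption. We then apply the coverability argument to variance-weighted occupancy measures.
2. We group samples by their offline and online forecasts jointly. Three inequalities hold in each group, and their product gives the geometric mean.
3. We construct two families of MDPs, one with hidden variances and one with a hidden exploration policy.

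Several ingredients are borrowed. Global optimism comes from GOLF (Jin et al., 2021), and the coverability argument from Xie et al. (2023). Testing residuals against weight functions follows Xie and Jiang (2020) and Zanette and Wainwright (2022). Grouping by variance follows Zhang et al. (2021), and the reference-advantage split follows Zhang et al. (2020). Our forecaster is a multiplicative variant of constructions for calibration and multicalibration (Foster and Vohra, 1998; Vovk et al., 2005; Hébert-Johnson et al., 2018; Gupta et al., 2022).

The closest lower bound is that of Xi and Xie (2026). They hide an exit rate to show that i.i.d. offline transitions cost an extra factor of $H$. Theorem 3 adapts this device to complete trajectories combined with online interaction. Hiding labels in a large state space appears earlier in Foster et al. (2022).

## 2 Preliminaries

### 2.1 Basics of Markov decision processes

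We consider an episodic MDP with horizon $H\ge2$, a fixed initial state $s_1$, kernels $P_h$ and rewards $r_h(s,a)\in[0,1]$. The state and action spaces are finite but arbitrarily large, and the state space may depend on $h$. Write $x=(s,a)$. Let $V^\pi_h$, $V^*_h$ and $Q^*_h$ be the usual value functions, with step-one values evaluated at $s_1$. Let $d^\pi_h$ be the law of $x_h$ under a Markov policy $\pi$. For a measure $m$ we write $m(g)=\sum_x m(x)g(x)$.

The agent receives $N$ independent trajectories of an unknown Markov behavior policy $\pi_b$, whose occupancy is $\mu_h=d^{\pi_b}_h$. It then runs policies $\pi_1,\dots,\pi_T$ and outputs $\hat\pi$. Its error is $V_1^*-V_1^{\hat\pi}$, and its regret is $\mathrm{Reg}(T)=\sum_t(V^*_1-V_1^{\pi_t})$.

### 2.2 General function approximation

The agent knows classes $\mathcal F_h$ of $[0,H]$-valued functions of $x$, with $|\mathcal F_h|\le F$, $F\ge2$ and $\mathcal F_{H+1}=\{0\}$. Define $(\mathcal T_hf)(x)=r_h(x)+\mathbb E_{s'\sim P_h(\cdot|x)}\max_af(s',a)$. We make the following standard assumption throughout (Chen and Jiang, 2019).

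**Assumption 1 (Bellman completeness).** $\mathcal T_hf\in\mathcal F_h$ for every $h$ and every $f\in\mathcal F_{h+1}$.

In particular, $Q^*_h\in\mathcal F_h$.

**Further notation.** The symbol $c_0$ denotes a sufficiently large absolute constant, and $\lesssim$ hides absolute constants. For a failure probability $\delta$, put
$$L=c_0\log\big(FH(N+T)/\delta\big),\qquad \ell=\log_2\big(4H(N+T)\big).$$

### 2.3 Covering the state-action space

Let $\nu_h(x)=\max_\pi d^\pi_h(x)$.

**Definition 1 (Concentrability).** The behavior policy is $C$-concentrable if $\nu_h\le C\mu_h$ for all $h$.

For arbitrary behavior policies we follow Tan and Xu (2024) and partition the pairs $(h,x)$ into $\mathcal X_{\rm off}$ and $\mathcal X_{\rm on}$. With the convention $0/0=0$, define
$$C_{\rm off}=\max_{(h,x)\in\mathcal X_{\rm off}}\frac{\nu_h(x)}{\mu_h(x)},\qquad C_{\rm on}=\max_h\nu_h(\mathcal X_{{\rm on},h}),\qquad \bar C=C_{\rm off}+C_{\rm on}.$$
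The total mass of $\nu_h$ lies in $[1,\bar C]$, and $C_{\rm off}$ is either zero or at least one.

**Definition 2 (Minimax error).** For given $C,H,F$, let
$$\mathfrak M(N,T)=\sup_{\text{spaces},\,\mathcal F}\ \inf_{\text{algorithms}}\ \sup_{\text{MDP},\,\pi_b}\mathbb E\big[V_1^*-V_1^{\hat\pi}\big].$$
The last supremum is over MDPs satisfying Assumption 1 and $C$-concentrable behavior policies.

Offline, online and hybrid RL are thus compared on the same class of problems.

## 3 Algorithm and main results

### 3.1 Optimism with calibrated variances

CAROL maintains a set of candidate Bellman operators. A candidate is tested on only one or two of its entries at a time, so the statistical cost is $\log F$ even though there are many more than $F$ candidates. Appendix A gives the full specification.

> **Algorithm 1: CAROL**
>
> 1. Start with all candidates $\hat{\mathcal T}=(\hat{\mathcal T}_h:\mathcal F_{h+1}\to\mathcal F_h)_{h\le H}$.
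> 2. Run the variance forecasters through the offline data. Discard every candidate whose residuals have a significantly nonzero mean on some test set and forecast level.
> 3. For $t=1,\dots,T$:
>    - Choose the surviving candidate whose value function is largest at $s_1$.
>    - Run its greedy policy $\pi_t$.
>    - Update the forecasters, and apply the same tests to the online data.
> 4. Output a uniformly random one of $\pi_1,\dots,\pi_T$, or $\pi_1$ if $T=0$.

**Theorem 1 (Regret bound for CAROL).** *If $\pi_b$ is $C$-concentrable and $N,T\ge1$, then with probability at least $1-\delta$,*
$$\frac{\mathrm{Reg}(T)}{T}\lesssim \ell^3\left(\sqrt{\frac{CH^3L}{n_{\rm eff}}}+\frac{C^{3/2}H^3L}{N}\right).$$

The first term dominates as soon as
$$N^2\ge C^2H^3L\,(N+T).\tag{1}$$
In particular, the offline episodes may form a vanishing fraction of the data. The same algorithm also works without a coverage assumption.

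**Theorem 2 (Arbitrary behavior policies).** *With probability at least $1-\delta$, simultaneously for all partitions,*
$$\frac{\mathrm{Reg}(T)}{T}\lesssim \ell^2\left(\sqrt{\frac{C_{\rm on}H^4L}{T}}+\min\{E_1,E_2\}\right),$$
*where*
$$E_1=\sqrt{\frac{C_{\rm off}\min\{C_{\rm off},H\}H^3L}{N}},\qquad E_2=\sqrt{\frac{C_{\rm off}H^3L}{T}}+\frac{C_{\rm off}H^{7/2}L(\bar CT)^{1/4}}{N}.$$
*Both are read as zero when $C_{\rm off}=0$.*

Taking $\mathcal X_{\rm off}=\emptyset$ recovers the guarantee of GOLF, so poor offline data do no harm. When coverage is measured by density ratios, the offline term of Tan and Xu (2024) is $\sqrt{C_{\rm off}H^4L/N}$. The term $E_1$ is never larger, and $E_2$ can be much smaller.

**Proof sketch.** Scale values to lie in $[0,1]$. By optimism, it suffices to bound the Bellman errors of the chosen candidates along their own policies. Under Definition 1, the offline data control errors larger than $1/H$ at rate $1/N$. At the same rate, they let us replace the candidate's next-step function by $Q^*_{h+1}$.

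Now fix a step, an error level $\Delta\le1/H$, an offline forecast $u$ and an online forecast $v$. Let $q$ be the average online probability of this group. For a step that carries a typical share $1/H$ of the total variance,
$$q\lesssim\frac{CLu}{N\Delta^2},\qquad q^2\lesssim\frac{Lv}{T\Delta^2}\cdot\frac{C}{Hu},\qquad q\lesssim\frac1{Hv}.$$
The first inequality comes from the offline tests. The second comes from the online tests, because a region of high variance has little $\mu$-mass and is quickly explored. The third is the law of total variance. In their product $u$ and $v$ cancel, leaving $q\Delta\lesssim(CL/(H\sqrt{NT}))^{1/2}$. The other two terms of $n_{\rm eff}$ come from using the online and offline tests separately.

### 3.2 Lower bounds

**Theorem 3 (Hybrid lower bound).** *Let $C\ge320$, $H\ge4$ and $F\ge C$. For all $N,T\ge0$ with $N+T\ge1$,*
$$\mathfrak M(N,T)\gtrsim\min\left\{1,\ \sqrt{\frac{CH^3\log F}{n_{\rm eff}\log C}}\right\}.$$
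*This holds even if the agent is told $\pi_b$.*

**Theorem 4 (Online lower bound).** *Let $\lambda=\log_2(CT)$. Suppose that $\min\{C,H,\log F\}\ge c_0\lambda$ and $T\ge CH^2\log F$. For every $0\le N\le\sqrt{CT\log F}/14$,*
$$\mathfrak M(N,T)\gtrsim\frac1{\lambda^2}\sqrt{\frac{CH^4\log F}{T}}.$$

Both bounds also apply to $\mathbb E\,\mathrm{Reg}(T)/T$, since an agent can output a random one of its policies. Theorem 4 shows that the $\sqrt T$ growth of the burn-in (1) is necessary.

**Proof sketch.** For Theorem 3, every step contains a bandit with about $C/m$ arms. Its states have a hidden type, and one type has $m$ times the variance of the other. The behavior policy spends a $1/m$ fraction of its time at these states and sees the types mixed. An offline episode is therefore worth $1/m^2$ of an online one, and the squared error scales as $1/(mT+N/m)$. The minimum of $mT+N/m$ over $1\le m\lesssim\min\{C,H\}$ is of order $n_{\rm eff}$.

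For Theorem 4, rewards are hidden at the leaves of trees, and each descent through the upper levels fails with probability $1/2$. A secret key lets the behavior policy skip those levels. Using the key changes no optimal value, so the function class reveals nothing about it.

### 3.3 The minimax rates

**Corollary 1.**

*(a) Under the conditions of Theorem 3, and (1) with $\delta=1/(H(N+T))$,*
$$\mathfrak M(N,T)=\widetilde\Theta\Big(\sqrt{CH^3\log F/n_{\rm eff}}\Big).$$
*The hidden factors are powers of $\ell$ and $\log C$.*

*(b) Let $\Lambda=\log(CH\log F/\epsilon)$. Suppose that $\epsilon\le1/(c_0\sqrt C)$ and $\min\{C,H,\log F\}\ge c_0\Lambda^2$. Up to powers of $\Lambda$, the least total number of episodes giving minimax error at most $\epsilon$ is*
$$\underbrace{\frac{C\min\{C,H\}H^3\log F}{\epsilon^2}}_{\text{offline only}},\qquad\underbrace{\frac{CH^4\log F}{\epsilon^2}}_{\text{online only}},\qquad\underbrace{\frac{CH^3\log F}{\epsilon^2}}_{\text{hybrid}}.$$

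When $C\ge H$, hybrid RL beats both pure settings by a factor of $H$, up to logarithms.

## 4 Discussion, limitations and future work

Under Bellman completeness and concentrability, each source of data repairs a different weakness of the other. Their joint value is given by $n_{\rm eff}$, and one optimistic algorithm attains it.

The results are statistical. CAROL enumerates a finite class and is not computationally efficient. Our bounds locate the transition from $H^4$ to $H^3$ between $N\approx\sqrt{CLT}$ and $N\approx\sqrt{C^2H^3LT}$, but they do not determine the rate inside this window. We also do not know whether the term $\sqrt{NT}$ survives under partial or single-policy coverage. Finally, the lower bounds exploit variances and exploration policies that the class cannot represent. They make no claim about linear MDPs with known features.

## A Unabridged version of the algorithm

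In Appendices A, B and E, all rewards and functions are divided by $2H$, so values lie in $[0,1/2]$. The resulting bounds are multiplied by $2H$ to give Theorems 1 and 2. Define the grids
$$\mathcal G=\{2^{-j}:1\le j\le\lceil\log_2(H(N+T))\rceil\},\qquad\mathcal V=\{2^{-j}:0\le j\le\lceil\log_2H\rceil\}.$$
Each has at most $\ell$ elements. We have $\Delta_{\min}:=\min\mathcal G\le1/(H(N+T))$ and $\min\mathcal V\ge1/(2H)$. The offline and online episodes form two separate *streams*.

**Residuals.** For $(g,f)\in\mathcal F_h\times\mathcal F_{h+1}$, let
$$\rho[g,f]=g(x_h)-r_h-\max_af(s_{h+1},a).$$
A *residual* at step $h$ is one of these variables or the difference of two. A subscript $i$ denotes the value at step $h$ of episode $i$. The residuals *of a candidate* $\hat{\mathcal T}$ at step $h$ are the $\rho[\hat{\mathcal T}_hf,f]$ with $f\in\mathcal F_{h+1}$, together with their pairwise differences. The candidate's value function is given by $f_{H+1}=0$ and $f_h=\hat{\mathcal T}_hf_{h+1}$.

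**Test sets.** The family $\mathcal R_h$ consists of the whole space and all sets
$$\{x:(g_1-g_2+g_3-g_4)(x)>\Delta\},\qquad g_1,\dots,g_4\in\mathcal F_h,\quad\Delta\in\mathcal G\cup\{0\}.$$

**Forecasters.** There is one forecaster for each stream, step $h$ and pair $(g,f)$. Its target is $z_i=\max\{\rho_i[g,f]^2,1/H\}\in[1/H,1]$. It *monitors* these sequences of sets $(R_i)$:

- the constant sequences with a value in $\mathcal R_h$;
- on the online stream, also $R_t=\{\hat{\mathcal T}^t_hf-g>\Delta\}$ for each $\Delta\in\mathcal G$, where $\hat{\mathcal T}^t$ is the candidate chosen for episode $t$.

Before episode $i$, the forecaster chooses a probability vector $(w_{i,v}(x))_{v\in\mathcal V}$ for every $x$. It keeps two potentials, initially equal to one, for each level $v$ and each monitored sequence. After the episode, with $\gamma_i=w_{i,v}(x_i)1_{R_i}(x_i)$, they are multiplied by
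$$1+\tfrac12\gamma_i(z_i-v)\qquad\text{and}\qquad1+\tfrac12\gamma_i(v/2-z_i).$$
The vector $w_i(x)$ is chosen, by a fixed rule, so that if $x_i=x$ the sum of all potentials does not increase for any $z_i\in[1/H,1]$.

**Lemma 1 (Calibration).** *This choice is always possible. For every level $v$, monitored sequence and $n$,*
$$\sum_{i\le n}\gamma_iz_i\le3v\sum_{i\le n}\gamma_i+4L,\qquad\frac v2\sum_{i\le n}\gamma_i\le3\sum_{i\le n}\gamma_iz_i+4L.$$

*Proof.* Fix $x$. The change in the sum of potentials is linear in $w$ and affine in $z$. For each $z$, it is nonpositive when $w$ is a point mass on a level with $v/2\le z\le v$. The minimax theorem therefore gives one $w$ that works for all $z$.

All potentials are positive, so each is at most the number of potentials, which is at most $e^L$. Take logarithms, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $\gamma_i^2\le\gamma_i$ and $(z-v)^2\le z+v$. The first potential gives
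$$\sum_{i\le n}\gamma_i\Big[\frac{z_i-v}2-\frac{z_i+v}4\Big]\le L,$$
which is the first claim. The second potential gives the second claim in the same way. ∎

**Tests.** A *weight sequence* at step $h$ is either $w_i\equiv1$ or the sequence $(w_{i,v})_i$ of some forecaster and level, for that step and stream. A residual $\rho$ *passes* on the first $n$ episodes of a stream if
$$\Big|\sum_{i\le n}\gamma_i\rho_i\Big|\le3\sqrt{L\sum_{i\le n}\gamma_i\rho_i^2}+4L,\qquad\gamma_i=w_i(x_i)1_R(x_i),\tag{2}$$
for every weight sequence $w$ and every $R\in\mathcal R_h$.

**Selection.** First discard every candidate with a residual that fails on the full offline stream. Before online episode $t$, also discard those with a residual that fails on the first $t-1$ online episodes. Discarded candidates never return. Let $\hat{\mathcal T}^t$ be a survivor whose value function $f^t$ maximizes $\max_af^t_1(s_1,a)$, and let $\pi_t$ be greedy for $f^t$. If none survives, choose any candidate.

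## B Proofs of Theorems 1 and 2

### B.1 Setup and high-probability event

We omit $h$ when it is fixed. Let $\mathbb E_i$ denote expectation given all earlier episodes, with the offline episodes coming first. Let $d_i$ be the conditional law of $x_i$. It equals $\mu_h$ offline and $d_h^{\pi_i}$ online.

Every residual splits as $\rho=e(x)+\xi$, where $e(x)=\mathbb E[\rho\mid x]$. Each of $\rho,e,\xi$ is bounded by one in absolute value. By Assumption 1, the sets $\{e>\Delta\}$ and $\{-e>\Delta\}$ belong to $\mathcal R_h$ for $\Delta\in\mathcal G\cup\{0\}$.

From now on, $w_{i,v}$ and $z_i$ refer to the forecaster of the pair $(Q_h^*,Q^*_{h+1})$. Put
$$\zeta(x)=\mathbb E[z\mid x]\le1,\qquad m_{i,v}(x)=d_i(x)w_{i,v}(x).$$
Then $\sum_vm_{i,v}=d_i$. Lemma 4(c), applied to $Q^*$, gives
$$\textstyle\sum_hd_h^\pi(\zeta_h)\le2\quad\text{for every }\pi.\tag{3}$$

We work on the event that the following hold for both streams and all $h$ and $n$.

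First, for every residual and every $\gamma$ as in (2),
$$\Big|\sum_{i\le n}\gamma_i\xi_i\Big|\le3\sqrt{L\sum_{i\le n}\gamma_i\xi_i^2}+4L.\tag{4}$$

Second,
$$\sum_{i\le n}Y_i\le2\sum_{i\le n}\mathbb E_iY_i+2L,\qquad\sum_{i\le n}\mathbb E_iY_i\le2\sum_{i\le n}Y_i+2L.\tag{5}$$
Here $Y_i$ is $|e(x_i)|$ or $\xi_i^2$ for any residual, or it is $\gamma_i$ or $\gamma_iz_i$, where $\gamma_i=w_i(x_i)1_{R_i}(x_i)$ for any weight sequence and monitored sequence.

This event has probability at least $1-\delta$. To see this for (4), let $X_i=\gamma_i\xi_i$, which is a martingale difference. For $|a|\le1/2$ we have $\mathbb E_i\exp(aX_i-a^2X_i^2)\le\mathbb E_i(1+aX_i)=1$. By Ville's inequality, outside probability $2\ell e^{-L}$,
$$\Big|\sum_{i\le n} X_i\Big|\le aQ+L/a\quad\text{for all }n\text{ and }a\in\mathcal G,\qquad Q:=\sum_{i\le n}\gamma_i\xi_i^2.$$
If $Q\le4L$, take $a=1/2$. Otherwise take the largest grid point not exceeding $\sqrt{L/Q}$. This gives (4).

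Inequalities (5) follow in the same way from $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-(1-1/e)\mathbb EY}$ for $Y\in[0,1]$. The number of sequences involved is polynomial in $F,H,\ell$, so a union bound completes the argument.

### B.2 Consequences of passing the tests

**Lemma 2.** *Suppose $\rho=e+\xi$ passes on the first $n$ episodes of a stream, and let $\Delta\in\mathcal G$. With all sums over $i\le n$:*

*(i) $\sum d_i(|e|>\Delta)\lesssim L/\Delta^2$ and $\sum d_i(e^2)\lesssim\ell L$.*

*(ii) $\sum d_i(|e|)\lesssim\sqrt{L\sum\mathbb E_i\xi_i^2}+L$.*

*(iii) If $\rho=\rho[g,Q^*_{h+1}]$, $\Delta\le1/H$ and $R=\{e>\Delta\}$, then for every $v\in\mathcal V$,*
$$\sum m_{i,v}(R)\lesssim Lv/\Delta^2,\qquad\sum m_{i,v}(\zeta1_R)\lesssim Lv^2/\Delta^2.$$

*Proof.* Let $R=\{\pm e>\Delta\}$, allowing also $\Delta=0$, and let $\gamma$ be as in (2). Put $A=\sum\gamma_i|e(x_i)|$ and $\Sigma=\sum\gamma_i$.

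Since $e$ has constant sign on $R$, we have $A=|\sum\gamma_i\rho_i-\sum\gamma_i\xi_i|$. By (2), (4) and $\rho^2\le2\xi^2+2|e|$,
$$A\lesssim\sqrt{L\textstyle\sum\gamma_i\xi_i^2}+\sqrt{LA}+L.$$
Solving for $A$ gives
$$\Delta\Sigma\le A\lesssim\sqrt{L\textstyle\sum\gamma_i\xi_i^2}+L.\tag{6}$$

For (i), take $w\equiv1$ and use $\xi^2\le1$. Then (6) gives $\Sigma\lesssim L/\Delta^2$, and (5) gives the first claim. The second follows from $e^2\le\Delta_{\min}^2+4\sum_{\Delta\in\mathcal G}\Delta^21\{|e|>\Delta\}$.

For (ii), take $w\equiv1$ and $\Delta=0$, add the two signs, and apply (5) to both sides.

For (iii), note that $\xi=\rho[Q_h^*,Q^*_{h+1}]$, so $\xi_i^2\le z_i$. Use the weights $w_{i,v}$. Lemma 1 and (6) give $\Delta\Sigma\lesssim\sqrt{Lv\Sigma}+L$. Since $\Delta\le2v$,
$$\Sigma\lesssim Lv/\Delta^2+L/\Delta\lesssim Lv/\Delta^2.$$
Lemma 1 now gives $\sum\gamma_iz_i\lesssim Lv^2/\Delta^2$. Apply (5) to both sums. ∎

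### B.3 Regret decomposition

All residuals of the true operator have $e=0$, so by (4) it always survives. Write $V^t_h(s)=\max_af_h^t(s,a)$ and $e^t_h=f^t_h-\mathcal T_hf^t_{h+1}$. Optimism and Lemma 4(a) give
$$V_1^*-V_1^{\pi_t}\le V_1^t-V_1^{\pi_t}=\sum_hd_{t,h}(e_h^t).\tag{7}$$

Split $e^t_h=e_h^{t,\rm ref}+e_h^{t,\rm adv}$, where $e_h^{t,\rm ref}=\hat{\mathcal T}^t_hQ^*_{h+1}-Q_h^*$. The three errors $e^t_h$, $e^{t,\rm ref}_h$ and $e^{t,\rm adv}_h$ are the conditional means of $\rho[f_h^t,f^t_{h+1}]$, of $\rho[\hat{\mathcal T}^t_hQ^*_{h+1},Q^*_{h+1}]$ and of their difference. These are residuals of $\hat{\mathcal T}^t$. Lemma 2 therefore applies to each, both on the offline stream and on the first $t-1$ online episodes. With $U^t_h=V_h^t-V_h^*$, the noise of the third residual satisfies
$$\mathbb E[\xi^2\mid x]\le P_h\big[(U^t_{h+1})^2\big](x).\tag{8}$$

For $y\le1$ and $0<\Delta_0\le1$, we will use
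$$y\le\Delta_{\min}+2\sum_{\Delta\in\mathcal G,\ \Delta\le\Delta_0}\Delta\,1\{y>\Delta\}+y\,1\{y>\Delta_0\}.\tag{9}$$
The terms $\Delta_{\min}$ contribute $O(T/(N+T))$ after summing over $t$ and $h$. This is dominated by every bound we claim, so we omit them.

### B.4 Large errors

Let $y^t_h$ be any one of the three error sequences, and let $X$ be any set. By Lemma 2(i), Lemma 5 applies to the measures $d_t1_X$ and the sets $\{y^t>\Delta\}$, with $\Gamma\asymp L/\Delta^2$. Using (9) with $\Delta_0=1$,
$$\sum_td_{t,h}\big((y_h^t)_+1_X\big)\lesssim\ell\sqrt{TL\,\nu_h(X)}.\tag{10}$$

Use (10) on $\mathcal X_{\rm on}$. On $\mathcal X_{\rm off}$, use $d_t\le C_{\rm off}\mu$, the inequality $y1\{y>\Delta_0\}\le y^2/\Delta_0$, and Lemma 2(i) for the offline stream. This gives
$$\sum_{t,h}d_{t,h}\big(y_h^t1\{y_h^t>\Delta_0\}\big)\lesssim\ell H\sqrt{TLC_{\rm on}}+\frac{TC_{\rm off}H\ell L}{N\Delta_0}.\tag{11}$$

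### B.5 Offline control

Assume $N\ge HL$, and let $\mathcal E=\sum_h\mu_h(|e_h^t|)$. Lemma 2(ii), Cauchy–Schwarz and Lemma 4(c) give
$$\mathcal E\lesssim\sqrt{HL(1+\mathcal E)/N}+HL/N,$$
so $\mathcal E\lesssim\sqrt{HL/N}$.

The quantity $d_{t,h}(|e^t_h|1_{\mathcal X_{\rm off}})$ is at most $C_{\rm off}\mu_h(|e_h^t|)$. It is also at most $\sqrt{C_{\rm off}\mu_h((e^t_h)^2)}\lesssim\sqrt{C_{\rm off}\ell L/N}$. Summing each bound over $h$ and taking the smaller, we obtain for every $t$
$$\sum_hd_{t,h}\big(|e^t_h|1_{\mathcal X_{\rm off}}\big)\lesssim\sqrt{\ell\,C_{\rm off}\min\{C_{\rm off},H\}HL/N}.\tag{12}$$

### B.6 Small errors

Define
$$\mathsf S=\sum_h\ \sum_{\Delta\in\mathcal G,\ \Delta\le1/H}\Delta\sum_td_{t,h}\big(e_h^{t,\rm ref}>\Delta\big).$$
By (9) and (11) with $\Delta_0=1/H$,
$$\sum_{t,h}d_{t,h}(e^{t,\rm ref}_h)\lesssim\mathsf S+\ell H\sqrt{TLC_{\rm on}}+TC_{\rm off}H^2\ell L/N.\tag{13}$$

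**Lemma 3.** *Let $T\ge HL$.*

*(a) For every partition, $\mathsf S\lesssim\ell^2\sqrt{TL(C_{\rm off}H+C_{\rm on}H^2)}$.*

*(b) If $\pi_b$ is $C$-concentrable and $N\ge HL$, then $\mathsf S\lesssim\ell^3\,T\sqrt{CHL/\sqrt{NT}}$.*

*Proof.* Fix $h$ and $\Delta\le1/H$, and let $R_t=\{e^{t,\rm ref}>\Delta\}$. The online forecaster of $(Q_h^*,Q_{h+1}^*)$ monitors this sequence. On either stream, Lemma 1 and (5) show that every monitored sequence $(R'_i)$ satisfies
$$v\sum_im_{i,v}(R'_i)\lesssim\sum_im_{i,v}(\zeta1_{R'_i})+L.\tag{14}$$

*(a)* Apply Lemma 5 to the measures $\zeta m_{t,v}\le\zeta\nu_h$ and the sets $R_t$. By Lemma 2(iii), we may take $\Gamma\asymp Lv^2/\Delta^2$. Hence
$$\sum_tm_{t,v}(\zeta1_{R_t})\lesssim\frac v\Delta\sqrt{TL\,\nu_h(\zeta)}.$$
Combining this with (14),
$$\Delta\sum_tm_{t,v}(R_t)\lesssim\sqrt{TL\,\nu_h(\zeta)}+\Delta L/v.$$
Now sum over $v$, $\Delta$ and $h$. The last terms are geometric in $\Delta$ and $v$, and they total $O(HL)\lesssim\sqrt{THL}$. For the first terms, use $\nu_h(\zeta_h)\le C_{\rm off}\mu_h(\zeta_h)+C_{\rm on}$, Cauchy–Schwarz and (3).

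*(b)* Let $\bar w_u=N^{-1}\sum_{i\le N}w_{i,u}$ be the average forecast on the offline stream. Then $\sum_u\bar w_u\equiv1$, and $N\mu\bar w_u$ is the sum of the offline measures $m_{i,u}$. For $u,v\in\mathcal V$, define
$$q_{u,v}=\frac1T\sum_tm_{t,v}(\bar w_u1_{R_t}),\qquad\alpha_h=\mu(\zeta)+\frac LN,\qquad\beta_h=\frac1T\sum_td_t(\zeta)+\frac LT.$$
We bound $q_{u,v}$ in three ways.

First, $m_{t,v}\le C\mu$. Lemma 2(iii) for the offline stream therefore gives
$$q_{u,v}\lesssim\frac{CLu}{N\Delta^2}.$$

Second, the measures $m_{t,v}\bar w_u$ are dominated by $C\mu\bar w_u$. By (14) for the offline stream and the whole space, this measure has mass $\lesssim C\alpha_h/u$. Lemma 2(iii) for the online stream allows $\Gamma\asymp Lv/\Delta^2$ in Lemma 5, so
$$q_{u,v}^2\lesssim\frac{Lv}{T\Delta^2}\cdot\frac{C\alpha_h}u.$$

Third, (14) for the online stream and the whole space gives $q_{u,v}\lesssim\beta_h/v$.

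Multiplying the three bounds yields
$$(\Delta q_{u,v})^4\lesssim\frac{C^2L^2\alpha_h\beta_h}{NT}.$$
By (3), $\sum_h\alpha_h\le3$ and $\sum_h\beta_h\le3$. Hölder's inequality then gives $\sum_h(\alpha_h\beta_h)^{1/4}\le\sqrt{3H}$. Finally, $\sum_td_t(R_t)=T\sum_{u,v}q_{u,v}$, and there are at most $\ell^3$ triples $(\Delta,u,v)$. ∎

### B.7 Putting everything together

Average regret is at most one in the present units, so any bound of constant order is trivial.

**Proof of Theorem 1.** Take $\mathcal X_{\rm on}=\emptyset$. If $N<HL$, the second term makes the claim trivial, so assume $N\ge HL$. If $N/\min\{C,H\}$ is the largest term of $n_{\rm eff}$, the claim follows from (7) and (12). Otherwise $n_{\rm eff}\le3CT$, so we may also assume $T\ge HL$.

Inequality (13) and the better of the two bounds in Lemma 3 give
$$\frac1T\sum_{t,h}d_{t,h}(e_h^{t,\rm ref})\lesssim\ell^3\sqrt{CHL/n_{\rm eff}}+CH^2\ell L/N.$$

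For the advantage errors, fix $t$ and let $a_h=\max_\pi\|f_h^t-Q_h^*\|_{L^2(d_h^\pi)}$. For every $\pi$ we have $\mathbb E_\pi U^t_h(s_h)^2\le a_h^2$. Indeed, one can change the action of $\pi$ at step $h$ to a maximizer of $|f_h^t-Q_h^*|$.

Since $f_h^t-Q_h^*=e_h^t+P_hU^t_{h+1}$, Jensen's inequality gives
$$a_h\le\sqrt{C\mu_h((e_h^t)^2)}+a_{h+1}.$$
By Lemma 2(i), $a_h\lesssim H\sqrt{C\ell L/N}$. Then (8) and Lemma 2(ii) for the offline stream give
$$\sum_hd_{t,h}(e_h^{t,\rm adv})\le C\sum_h\mu_h(|e_h^{t,\rm adv}|)\lesssim C\sum_h\Big(a_{h+1}\sqrt{\tfrac LN}+\tfrac LN\Big)\lesssim\frac{\sqrt\ell\,C^{3/2}H^2L}N.$$
Together with (7), this proves the theorem. ∎

**Proof of Theorem 2.** The bound with $E_1$ follows from (7), using (10) on $\mathcal X_{\rm on}$ and (12) on $\mathcal X_{\rm off}$. If $N<HL$, that bound is trivial unless $C_{\rm off}=0$, in which case (12) is not needed.

For the bound with $E_2$, we may assume $T\ge HL$. Inequality (13) and Lemma 3(a) handle the reference errors, so only the advantage errors remain.

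The sets of survivors are nested, so $V_1^*\le V_1^t\le V_1^i$ for $i<t$. Apply Lemma 4(b) with $\pi=\pi_i$, once to $f^t$ and once to $Q^*$, and use (7). For every $h$,
$$\mathbb E_{\pi_i}U^t_h(s_h)^2\le\mathbb E_{\pi_i}|U_h^t(s_h)|\le2\sum_{h'}d_{i,h'}(e^i_{h'})+2\sum_{h'}d_{i,h'}(|e^t_{h'}|).$$
Sum over $i<t$. Bound the first term by (10) on the whole space, and the second by Cauchy–Schwarz and Lemma 2(i). The total is $\lesssim\ell H\sqrt{\bar CTL}$. By (8) and Lemma 2(ii),
$$\sum_{i<t}d_{i,h}(|e_h^{t,\rm adv}|)\lesssim\Gamma_0:=L\sqrt{\ell H}\,(\bar CT)^{1/4}.$$

Markov's inequality and Lemma 5, with $\Gamma\asymp\Gamma_0/\Delta$, now give
$$\Delta\sum_td_{t,h}(e_h^{t,\rm adv}>\Delta)\lesssim\sqrt{T\Gamma_0\Delta\bar C}.$$
Take $\Delta_0=L/(H\Gamma_0)$. The sum of these terms over $h$ and $\Delta\le\Delta_0$ is $\lesssim\sqrt{TL\bar CH}$. By (11), the errors above $\Delta_0$ contribute $\lesssim\ell H\sqrt{TLC_{\rm on}}+TC_{\rm off}H^2\ell\,\Gamma_0/N$. Substituting into (9) and (7) proves the claim. ∎

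## C Proofs of the lower bounds

### C.1 Hidden bits

Let $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0$. In both constructions, certain transitions draw a fresh uniform *tag* $z\in[Z]$, which becomes part of the state. A *key* $\kappa:[Z]\to\{0,1\}$ affects the process only through the bits $\kappa(z)$ of the tags drawn. We choose the key uniformly at random.

We evaluate $\hat\pi$ by running it for one additional episode. In the *ideal experiment*, every drawn tag receives a new independent fair bit in place of $\kappa(z)$. The real and ideal experiments can be coupled to agree unless a tag repeats, which has probability at most $(N+T+1)^2H^2/Z$. Definition 2 permits $Z\to\infty$, so it suffices to prove each bound in the ideal experiment.

### C.2 Proof of Theorem 3

Fix a real number $1\le m\le\min\{H,C/320\}$, and set
$$K=\Big\lfloor\frac C{160m}\Big\rfloor\ge2,\qquad S=\Big\lfloor\frac{\log F}{\log C}\Big\rfloor,\qquad p_0=\frac1{4H},\qquad p_1=\frac m{4H},$$
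$$\eta=\min\left\{\frac1{16H^2},\ \sqrt{\frac{SK}{384H(T+N/m^2)}}\right\}.$$

**The MDP.** The actions are $0$ and the *arms* $1,\dots,K$. The states are *idle* (the initial state), *good*, *bad*, and *active* states $(c,z,y)\in[S]\times[Z]\times\{0,1\}$. An active state has context $c$ and type $\tau=y\oplus\kappa(z)$. The unknown arms $\theta_{h,c}\in[K]$ are independent and uniform. For $h\le H_0$:

- At an idle or active state, action $0$ pays zero and leads to idle. Every other reward is one.
- At idle, any arm leads to an active state with uniform type, context and tag.
- At an active state, arm $a$ leads to good with probability $p_\tau/2-\eta1\{a\ne\theta_{h,c}\}$, and to bad with probability $p_\tau/2+\eta1\{a\ne\theta_{h,c}\}$. Otherwise it leads to an active state of the same type, with a fresh uniform context and tag.
- Good and bad are absorbing.

For $h>H_0$ the state does not move. The reward is then one at good, zero at bad and $1/2$ elsewhere.

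**Completeness.** For $h\le H_0+1$, backward induction gives $V_h^*=H_0-h+1+H_1/2$ at idle and active states. At good and bad, it is this number plus and minus $H_1/2$. The only nonzero gaps $V_h^*-Q_h^*$ occur for $h\le H_0$. They equal $1$ for action $0$ at an idle or active state, and $\eta H_1$ for a wrong arm at an active state.

Thus $Q_h^*$ depends only on $(\theta_{h,c})_c$. Let $\mathcal F_h$ consist of its at most $K^S\le F$ possible values. All members of $\mathcal F_{h+1}$ have the same maximum over actions. Hence $\mathcal T_hf=Q_h^*\in\mathcal F_h$ for every $f\in\mathcal F_{h+1}$.

**Concentrability.** At idle with $h\le H_0$, the policy $\pi_b$ plays each arm with probability $1/(2mK)$. Everywhere else it plays each arm with probability $1/(2K)$. The remaining probability goes to action $0$. This policy depends on neither $\theta$ nor $\kappa$.

Say that an active state has *age* $k$ if $k$ arms have been pulled at active states since the last visit to idle. For $h\le H_0+1$,
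$$\mathbb P_{\pi_b}(s_h\text{ is active with age }k)\le2^{-k}/(2m).\tag{15}$$
The total probability of absorption is therefore at most $H_0p_1/m\le1/8$. Action $0$ always has probability at least $1/2$, so idle has probability at least $7/16$.

It follows that for $2\le h\le H_0+1$, each type has probability at least $1/(10m)$. Under every policy, context and tag are uniform given the type. The occupancy ratio at active states is thus at most $10m$.

At such a step, every policy is at good with probability at most $(h-2)p_1$. Since $\eta\le p_1/4$, the behavior policy is there with probability at least $(h-2)\cdot\frac1{10m}\cdot\frac12\cdot\frac{p_1}4$. The same bounds hold for bad.

All state ratios are therefore at most $80m$, and the ratio at idle is at most $16/7$. They do not change after step $H_0+1$. Including the actions, $\pi_b$ is $160mK$-concentrable, and $160mK\le C$.

**Information.** In the ideal experiment, the visible bit $y$ is independent of the type. The probability of absorption depends on neither the arm nor $\theta$. Given the observed history, an arm pulled at age $k$ therefore causes absorption with probability
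$$\bar p_k=\frac{p_0(1-p_0)^k+p_1(1-p_1)^k}{(1-p_0)^k+(1-p_1)^k}\ge\max\Big\{p_0,\ \frac{p_1}2\Big(\frac34\Big)^k\Big\}.$$
It leads to good and bad with probabilities $\bar p_k/2\mp\eta1\{a\ne\theta_{h,c}\}$.

Fix $2\le h\le H_0$, a context $c$, and all other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the training data when $\theta_{h,c}=a$. Let $\mathbb P_0$ be the law when every arm is wrong at $(h,c)$.

By the $\chi^2$ bound, one pull of $a$ at $(h,c)$ with age $k$ contributes at most $4\eta^2/\bar p_k$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. An online episode visits $(h,c)$ with probability at most $1/S$. The chain rule and (15) give
$$\sum_{a=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4\eta^2}S\Big(\frac T{p_0}+\frac N{mp_1}\sum_{k\ge0}\big(\tfrac23\big)^k\Big)\le\frac{48H\eta^2}S\Big(T+\frac N{m^2}\Big)\le\frac K8.$$
By the inequalities of Pinsker and Jensen, any randomized estimator identifies $\theta_{h,c}$ with average probability at most $1/K+1/4\le3/4$.

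**Error.** The error of $\hat\pi$ is the expected sum of its gaps in the evaluation episode. Modify it as follows: from the first time it would play $0$ at an idle or active state with $h\le H_0$, it always plays arm $1$. This does not increase the sum of gaps, because $H_0\cdot\eta H_1\le1$.

For $2\le h\le H_0$, the modified policy is at an active state with context $c$ with probability at least $(1-p_0)^{H_0}/(2S)\ge7/(16S)$. This probability depends on neither $\theta$ nor the training data. Given this event and the training data, the law of the episode so far does not depend on $\theta$. The arm played is therefore a randomized estimator of $\theta_{h,c}$, and it is wrong with probability at least $1/4$.

Summing over $h$ and $c$, the expected error is at least
$$\frac7{64}(H_0-1)\,\eta H_1\gtrsim\min\left\{1,\sqrt{\frac{CH^3\log F}{(mT+N/m)\log C}}\right\}.$$
Choose $m$ as the point of $[1,\min\{H,C/320\}]$ closest to $\sqrt{N/T}$, taking the right endpoint if $T=0$. Then $mT+N/m\lesssim n_{\rm eff}$. ∎

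### C.3 Proof of Theorem 4

Let $2^j$ be the largest power of two not exceeding $C/12$, and let $S=\lfloor(\log_2F)/\lambda\rfloor$. Let $k$ be the least integer with $4^k\ge16\lambda T/(S2^j)$. Put
$$q=2^{-k},\qquad D=k+j,\qquad B=\lfloor(H_0-1)/D\rfloor.$$
The hypotheses give $j\ge2$ and $H^2\le4^k\le T$. Consequently,
$$k\ge2,\qquad D\le\lambda,\qquad 12k\le C,\qquad 2^{DS}\le F,\qquad B\gtrsim H/\lambda,\qquad Bq\le1/2.$$

**The MDP.** There are two actions, $0$ and $1$. The only reward is one per step at an absorbing state *good*, for $h>H_0$. The first step leads to a *gate* with a fresh tag. It is followed by $B$ blocks of $D$ steps. Each block $b$ and context $c\in[S]$ has an independent uniform word $\theta_{b,c}\in\{0,1\}^D$.

At time $i\in\{0,\dots,D-1\}$ of a block, the state is a gate (if $i<k$), a *node* $(c,u)$ with $u\in\{0,1\}^i$ (if $i\ge1$), *out*, or good. The transitions are as follows.

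- At a gate with tag $z$, if $i<k-1$ and the action equals $\kappa(z)$, the next state is a gate with a fresh tag. Otherwise it is a uniform node of depth $i+1$.
- At a node $(c,u)$ with $i<k$, action $a$ leads to $(c,ua)$ or to out, each with probability $1/2$. For $k\le i<D-1$, it leads to $(c,ua)$ with certainty.
- At a node with $i=D-1$, action $a$ *tries* the word $ua$. It leads to good if $ua=\theta_{b,c}$.
- Out persists until the block ends. Every trajectory that has not reached good then moves to a gate of the next block with a fresh tag. After block $B$ it moves to a worthless absorbing state instead.

Entering the tree at depth $i'\le k$ selects a given prefix and context with probability $2^{-i'}/S$. Each further level up to $k$ costs a factor $1/2$. Hence, under any policy, even one that depends on the history,
$$\mathbb P(\text{reach a given node of depth }i)\le\frac{2^{-\min\{i,k\}}}S,\qquad\mathbb P(\text{try a given word in context }c)\le\frac qS.\tag{16}$$
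A policy that steers toward $\theta_{b,c}$ succeeds in the block with probability exactly $q$, whatever its entry depth.

**Completeness.** Let $y_b=H_1(1-(1-q)^{B-b+1})$. In block $b$, the function $Q^*$ equals $y_b$ at gates for both actions, $y_{b+1}$ at out, and $H_1$ at good. At a node of depth $i$,
$$Q^*((c,u),a)=y_{b+1}+(H_1-y_{b+1})\,2^{-(k-i)_+}\,1\{ua\text{ is a prefix of }\theta_{b,c}\}.$$
This depends only on $(\theta_{b,c})_c$. Let $\mathcal F_h$ consist of its at most $2^{DS}$ possible values. At time $0$ of a block, and outside the blocks, this class is a singleton.

Before the last step of a block, transitions do not depend on $\theta$. The backup of the function indexed by $\theta'$ is then the function indexed by $\theta'$. At every other step $\mathcal F_{h+1}=\{Q^*_{h+1}\}$, and its backup is $Q_h^*$. So Assumption 1 holds.

**Concentrability.** At a gate, $\pi_b$ plays $\kappa(z)$ with probability $1-1/k$. Elsewhere it plays uniformly. Since $Bq\le1/2$, it starts each block at a gate with probability at least $1/2$. It is still at a gate at each time $i<k$ with probability at least $\frac12(1-1/k)^{k-1}\ge1/6$.

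Using (16), the state-action occupancy ratios are bounded as follows.

| State | Probability under $\pi_b$, at least | Ratio, at most |
|---|---|---|
| gate with a given tag | $1/(6Z)$ | $6k$ |
| node of depth $i<k$ | $2^{-i}/(6kS)$ | $12k$ |
| node of depth $i\ge k$ | $2^{-i}/(6S)$ | $6\cdot2^j$ |
| out (reachable only for $i\ge2$) | $1/(4k)$ | $8k$ |
| good, after $b$ blocks | $b2^{-D}/6$ | $12\cdot2^j$ |
| initial or worthless state | $1/2$ | $4$ |

For good, we used that every policy reaches it within $b$ blocks with probability at most $bq$. All the ratios are at most $C$.

**Error.** In the ideal experiment, the agent's action at a gate matches the hidden bit with probability $1/2$, independently of the past. It enters the tree at depth $i<k$ with probability $2^{-i}$, and at depth $k$ with probability $2^{-(k-1)}$. From depth $i$ it survives to depth $k$ with probability $2^{-(k-i)}$. So an online or evaluation episode tries some word at $(b,c)$ with probability at most $(k+1)q/S\le2kq/S$. For an offline episode, this probability is at most $1/S$.

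Fix $(b,c)$, and compare with the process in which no word is correct at $(b,c)$. The two processes agree until $\theta_{b,c}$ is first tried. In the comparison process, $\theta_{b,c}$ is independent of the words tried. The probability that it is tried during training is therefore at most
$$2^{-D}\,\frac{N+2kqT}S\le\frac N{4\sqrt{\lambda TS2^j}}+\frac k{8\lambda}\le\frac14.$$
The last step uses $\lambda S\ge\frac12\log_2F$, $2^j\ge C/24$ and the bound on $N$.

By (16), the probability that $\theta_{b,c}$ is tried both in training and in evaluation is at most $q/(4S)$. By the same comparison, the probability that it is first tried in evaluation is at most $2^{-D}\cdot2kq/S\le q/(4S)$. Summing over $(b,c)$ gives $\mathbb EV_1^{\hat\pi}\le H_1Bq/2$.

On the other hand, $Bq\le1/2$ implies $V_1^*=y_1\ge\frac34H_1Bq$. The expected error is thus at least
$$\frac{H_1Bq}4\gtrsim\frac{H^2}\lambda\sqrt{\frac{S2^j}{\lambda T}}\gtrsim\frac1{\lambda^2}\sqrt{\frac{CH^4\log F}T}.\qquad∎$$

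## D Proof of Corollary 1

Run CAROL with $\delta=1/(H(N+T))$. The failure event adds at most $1/(N+T)$ to its expected error. Note that $n_{\rm eff}\le2(N+T)$.

*(a)* Condition (1) makes the second term of Theorem 1 at most $\sqrt{CH^3L/(N+T)}$, which gives the upper bound. It also implies $n_{\rm eff}\ge N/C\ge CH^3L$. The minimum in Theorem 3 is then attained by its second entry.

*(b)* For the hybrid upper bound, use Theorem 1 with $N=T$ of order $\ell^6CH^3L/\epsilon^2$. The second term is then at most of order $\sqrt C\epsilon^2\le\epsilon/c_0$. For the offline upper bound, use (7) and (12) with $t=1$ and $\mathcal X_{\rm on}=\emptyset$. These need no online data. For the online upper bound, use Theorem 2 with $\mathcal X_{\rm off}=\emptyset$, for which $C_{\rm on}\le C$.

The hybrid and offline lower bounds follow from Theorem 3, using $n_{\rm eff}\le2(N+T)$ and $T=0$ respectively. For the online lower bound, take $T$ to be a small constant multiple of $CH^4\log F/(\epsilon^2\Lambda^4)$. Then $\lambda\lesssim\Lambda$, the hypotheses of Theorem 4 hold, and $\mathfrak M(0,T)>\epsilon$. Smaller values of $T$ are covered because $\mathfrak M$ is nonincreasing. ∎

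## E Miscellaneous lemmas

Part (c) below is a version of the law of total variance (Azar et al., 2013) for approximate value functions. Xi and Xie (2026) use a discounted version.

**Lemma 4.** *Let $f_h\in\mathcal F_h$ for every $h$, and let $\pi$ be a Markov policy. Put $V_h=\max_af_h(\cdot,a)$, $\mathrm{gap}_h=V_h-f_h\ge0$, $e_h=f_h-\mathcal T_hf_{h+1}$ and $\mathcal E=\sum_hd_h^\pi(|e_h|)$. Then:*

*(a) $V_1-V_1^\pi=\sum_hd_h^\pi(\mathrm{gap}_h+e_h)$.*

*(b) $\mathbb E_\pi|V_h(s_h)-V_h^\pi(s_h)|\le V_1-V_1^\pi+2\mathcal E$ for every $h$.*

*(c) $\sum_h\mathbb E_\pi\mathrm{Var}\big(V_{h+1}(s_{h+1})\mid x_h\big)\le1+2\mathcal E$.*

*Proof.* Unrolling the identity $V_h=\mathrm{gap}_h+e_h+r_h+P_hV_{h+1}$ gives
$$V_h(s)-V_h^\pi(s)=\mathbb E_\pi\Big[\sum_{h'\ge h}(\mathrm{gap}_{h'}+e_{h'})\ \Big|\ s_h=s\Big].$$
This proves (a). It also bounds the left side of (b) by $\sum_hd_h^\pi(\mathrm{gap}_h)+\mathcal E$, and (b) follows from (a).

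For (c), telescoping bounds the sum of variances by $\sum_h\mathbb E_\pi[V_h^2-(P_hV_{h+1})^2]$. Since values lie in $[0,1/2]$, this is at most $\sum_hd_h^\pi(\mathrm{gap}_h+r_h+|e_h|)$. By (a), $\sum_hd_h^\pi(\mathrm{gap}_h+r_h)\le V_1+\mathcal E$. ∎

The last lemma is a form of the coverability argument of Xie et al. (2023).

**Lemma 5.** *Let $M_1,\dots,M_T$ be measures of mass at most one, all dominated by a measure $\nu$ of mass $|\nu|$. Suppose that sets $R_t$ satisfy $\sum_{i<t}M_i(R_t)\le\Gamma$ for every $t$, where $\Gamma\ge1$. Then*
$$\sum_tM_t(R_t)\le3\sqrt{T\Gamma|\nu|}.$$

*Proof.* The claim is immediate if $|\nu|=0$ or $|\nu|\ge T$. Otherwise let $a=\sqrt{T\Gamma/|\nu|}\ge1$. Call $(t,x)$ *early* if $\sum_{i<t}M_i(x)<a\nu(x)$.

For each $x$, the sum of $M_t(x)$ over early $t$ is at most $(a+1)\nu(x)$. Early pairs therefore contribute at most $2a|\nu|$. Every other pair satisfies $M_t(x)\le\nu(x)\le a^{-1}\sum_{i<t}M_i(x)$. Summing over $x\in R_t$ and over $t$, these pairs contribute at most $T\Gamma/a$. ∎
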